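\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\begin{document}

\title{The Capacity of Noise-Free Relay Networks with Half-Duplex Constraint Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite acyclic networks of noise-free half-duplex relays are studied. Every transmitter uses two symbols and silence, a silent relay hears each of its predecessors separately, and the source operates several transmitters. For a cascade, capacity is known to equal the cut-set bound and is achieved by letting the listening slots depend on the data. We show that no computable formula extends this result to all graphs. From any Turing machine we construct a network with $K$ source transmitters whose capacity is $K\log_2 3$ if the machine halts and is smaller otherwise. Hence no algorithm approximates the capacity of all such networks within a computable additive error that is sublinear in the number of nodes. The same holds for the sum capacity with independent sources. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
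\end{abstract}

\section{Introduction}
This paper asks how much information can cross a network whose only impairment is that a relay cannot listen while it transmits. Links are free of noise and interference, and all relays are identical. A network is therefore described by its graph alone.

Kramer \cite{kra04} observed that a half-duplex relay can convey information through the choice of its listening slots. Lutz, Hausl and K\"otter \cite{lhk08} used this idea to find the capacity of every noise-free cascade of ternary relays. In their code each node knows the schedule of its successor, and the cut-set bound is met. Larger alphabets and trees are treated in \cite{lhk12,ksc}, and capacity regions for two sources in \cite{lkh10}. Cascades are proposed in \cite{lhk12} as a step towards more general topologies.

Two neighbouring problems are solved for every graph. With full-duplex relays, capacity is $\log_2 3$ times the maximum number of vertex-disjoint paths. With a schedule fixed in advance, the network is linear deterministic and its capacity is the value of a linear program \cite{adt11,etk13}. One might thus expect a formula for data-dependent schedules as well.

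Negative results are known for other models. Network coding with several terminals is undecidable \cite{li23}, and so is membership in the closed entropy cone \cite{yas25}. The closest result to ours is due to Wydaeghe \cite{wyd}, who constructs a full-duplex Gaussian relay network with noncomputable capacity, rules out approximations with a sublinear gap, and surveys recent results for discrete memoryless channels. These constructions use several receivers with different demands, or they place the problem instance in gains or transition laws. Neither resource is available here.

We show that the half-duplex constraint alone makes capacity uncomputable. The relays are those of the ternary model of \cite{lhk08}, there is one sink, and the number of source transmitters and the degrees grow with the instance. The proof has two parts. First, two relays that share a transmitter can reach a certain rate only if one of them knows the schedule of the other. This lets a single sink enforce decoding demands anywhere in the network. A comparison of two relays serves a similar purpose in \cite{wyd}, where it rests on the addition of their signals. Second, suitable demands force the schedules of different relays to be related by permutations of the time slots. The undecidability theorem of \cite{bclv,bcv} for finite permutations then applies. Our result concerns algorithms for all networks. We do not exhibit one network whose capacity is a noncomputable number.

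\textit{Notation:} Logarithms are binary, $L:=\log 3$ and $F:=\log 5$. The binary entropy function is $H_b$, and $\eta(p):=H_b(p)+1-p$. The restriction of a word $a$ to a set $S$ of slots is $a_S$. A permutation $\pi$ acts on words by $(\pi a)_{\pi(x)}=a_x$. For quantities that depend on the block length $n$, we write $\alpha\lesssim\beta$ if $\alpha\le\beta+o(n)$, and $\alpha\approx\beta$ if $\alpha-\beta=o(n)$. Inside an entropy, the name of a node or a set of nodes stands for its output sequence.

\section{Network Model}
A network $\mathcal N$ is a finite directed acyclic graph with $K$ source nodes, which have no incoming edges, one sink $d$, and relays. In each slot, every node $v\neq d$ sends one symbol $X_v\in\{0,1,\N\}$ on all its outgoing edges, where $\N$ is silence. Relay $v$ receives
\begin{equation}
Y_v=\begin{cases}(X_u)_{u\to v}, & \text{if } X_v=\N,\\ X_v, & \text{otherwise.}\end{cases}\label{model}
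\end{equation}
Its next symbol is a function of what it has received so far. The sink always receives $(X_u)_{u\to d}$. If the graph is a path, this is the ternary model of \cite{lhk08}.

The capacity $C$ is the supremum of the rates achievable with vanishing average error probability when all source nodes know one uniform message. The sum capacity $C_\Sigma$ is defined in the same way for $K$ independent messages, one per source node. Clearly $C_\Sigma\le C\le KL$.

Let $\Omega_n$ be the largest number of distinct sequences $Y_d^n$ that the sources can produce under a fixed choice of relay functions. A code with error probability below $1/2$ has at most $2\Omega_n$ messages, and some zero-error code has $\Omega_n$ messages. Thus $C=\limsup n^{-1}\log\Omega_n$, and $C$ is also the zero-error capacity. Let $m\mathcal N$ consist of $m$ disjoint copies of $\mathcal N$ with their sinks identified. This raises $\Omega_n$ to the $m$th power, so
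\begin{equation}
C(m\mathcal N)=m\,C(\mathcal N).\label{add}
\end{equation}

\section{Coding Theorems}
\begin{theorem}\label{th1}
From a Turing machine one can compute a network of the form (\ref{model}), with some number $K$ of source nodes, such that $C_\Sigma=C=K\log 3$ if the machine halts on the empty input, and $C_\Sigma\le C<K\log 3$ otherwise.
\end{theorem}

\begin{theorem}\label{th2}
Let $e$ be a computable rational-valued function with $e(\nu)/\nu\to0$. No algorithm outputs, for every network of the form (\ref{model}) with $\nu$ nodes, a rational number within $e(\nu)$ of $C$. No algorithm lists, for every such network, rational upper bounds that converge to $C$. Both statements also hold for $C_\Sigma$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal N$ come from Theorem~\ref{th1}. Run an algorithm of the first kind on $m\mathcal N$ for $m=1,2,\dots$, and stop when the estimate plus the error bound is below $mKL$. If the machine halts, both capacities of $m\mathcal N$ equal $mKL$ and we never stop. Otherwise (\ref{add}) shows that both fall short of $mKL$ by an amount linear in $m$, so we do stop. The non-halting machines would thus be recursively enumerable, which is false. For an algorithm of the second kind, wait for a bound below $KL$.
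\end{IEEEproof}

\begin{remark}
Theorem~\ref{th2} excludes every single-letter capacity formula with computable cardinality bounds. In particular, the cut-set bound exceeds $C$ for some network. As in \cite{cou15}, copies of that network have a gap linear in the number of nodes.
\end{remark}

Theorem~\ref{th1} follows from two reductions, which are described next.

\subsection{Taps, Tasks and Subgroup Tests}
A \emph{tap} from a set $T$ of nodes to a relay $v$ is the following subnetwork. For each $u\in T$ add relays $u^1,u^2,u^3$ with edges $u\to u^1$ and $u\to u^2\to u^3$. Add $8|T|+4$ further relays, each of which hears all $u^1$ and $u^3$ and is heard by $v$. We say that $v$ \emph{taps} $T$. Under any code, what the tap sends to $v$ is a function of the outputs of $T$.

A \emph{task} is a network without a sink, together with a list of \emph{demands} $(s;T)$, where $s$ is a source node and $T$ is a set of nodes. We use two notions of solution.
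\begin{itemize}
\item The task is \emph{solvable} if there is a constant $\Delta$ with the following property. Fix any number of blocks, and let the sources send independent uniform words in each block of length $n$. Along some sequence of multiples $n$ of $240$, the relays can be operated so that, with probability tending to one, for each demand $(s;T)$ the word of $s$ in each block $\ell$ is recovered from the outputs of $T$ up to block $\ell+\Delta$.
\item The task is \emph{weakly solvable} if, along some sequence $n\to\infty$, there are relay functions and jointly distributed source words of length $n$ whose joint entropy is $nL-o(n)$ per source, such that $H(s|T)\approx0$ for each demand.
\end{itemize}

\begin{prop}\label{p1}
From a task one can compute a network with $K$ source nodes such that $C_\Sigma=KL$ if the task is solvable, and such that the task is weakly solvable if $C=KL$.
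\end{prop}

A \emph{test} consists of a finite set $\mathcal K$ of words in the free group on $k$ generators and a family $\mathcal A$ of subsets of $\mathcal K$. Permutations $\varphi_1,\dots,\varphi_k$ of a nonempty finite set form a \emph{finite action} and assign a permutation $\varphi_w$ to each word $w$. A point $x$ is \emph{accepted} if $\{w\in\mathcal K:\varphi_w(x)=x\}\in\mathcal A$. We use the following result.

\begin{theorem}[Bowen, Chapman, Lubotzky, Vidick \cite{bclv,bcv}]\label{th3}
From a Turing machine one can compute a test with these properties. If the machine halts, all points of some finite action are accepted. Otherwise there is a $\delta>0$ such that in every finite action at least a fraction $\delta$ of the points is not accepted.
\end{theorem}

The tests of \cite{bclv} draw one of finitely many challenges at random. To obtain the form above, let $\mathcal K$ collect the words of all challenges of positive probability, and let $\mathcal A$ be the patterns that pass all of them.

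\begin{prop}\label{p2}
From a test one can compute a task with these properties. If all points of some finite action are accepted, the task is solvable. If the task is weakly solvable, there are finite actions whose fraction of accepted points tends to one.
\end{prop}

Theorem~\ref{th1} is the composition of Theorem~\ref{th3}, Proposition~\ref{p2} and Proposition~\ref{p1}. We now give the two constructions. Their direct parts are proved in Section~\ref{ach} and their converse parts in the Appendix.

\subsection{Construction for Proposition \ref{p1}}
\textit{One demand per source:} Give each source $s$ without a demand the demand $(s;s)$. Now let $(s;T_1),\dots,(s;T_m)$ be the demands for $s$. Add sources $U_1,\dots,U_m$ and relays $Q_1,\dots,Q_m$, where $Q_1$ taps $\{s,U_1\}$ and $Q_j$ taps $\{Q_{j-1},U_{j-1},U_j\}$ for $j>1$. Replace the $m$ demands by
\begin{equation}
(U_j;\,Q_j,T_j),\quad 1\le j\le m,\qquad (s;\,Q_m,U_m).\label{chain}
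\end{equation}
This adapts a gadget of Dougherty and Zeger \cite{dz06}. Afterwards each source occurs as the target of exactly one demand. To each demand $(s;T)$ we attach a \emph{tester} with its own new nodes, built as follows.

\textit{Feeders and drains:} A $(p,q)$-\emph{feeder} consists of $p$ sources and $q$ relays, each of which taps these sources. A $(p,q)$-\emph{drain} on a set $G$ of sources consists of a $(p,q)$-feeder and $q$ \emph{drain relays}. The $j$th drain relay hears the $j$th feeder relay, taps $G$, and is heard by the sink. The \emph{spare rate} of the drain is defined as $q\,\eta(p/q)-pL$. For the types $(2,3)$, $(3,5)$ and $(3,8)$ it equals
\[
L-1,\qquad 5F-6L,\qquad 29-6L-5F,
\]
respectively. All three numbers are positive.

A tester has three sets $G_0,G_1,G_2$ of sources, with the numbers of drains given below. The positive number $r_i$ is $|G_i|L$ minus the spare rates of all drains on $G_i$.
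\begin{center}
\begin{tabular}{c|c|ccc|c}
$i$ & $|G_i|$ & $(2,3)$ & $(3,5)$ & $(3,8)$ & $r_i$\\ \hline
0 & 14 & 24 & 1 & 0 & $24-4L-5F$\\
1 & 2 & 5 & 0 & 0 & $5-3L$\\
2 & 22 & 30 & 0 & 1 & $1-2L+5F$
\end{tabular}
\end{center}

\textit{Cells:} A tester also has one $(5,8)$-feeder, whose set of sources is called $A$, and eight \emph{cells}. The $j$th cell consists of two relays $M$ and $V$. Both hear the $j$th relay of this feeder, and both are heard by the sink. Relay $M$ taps $\{s\}\cup G_0\cup G_1$, and relay $V$ taps $T\cup G_0\cup G_2$.

The sink hears only the cells and the drain relays. This completes the network.

The numbers are fitted to the following pmf $P^*$ of $(X_M,X_V)$. Each of the four pairs without $\N$ has probability $3/32$, and each of the other five has probability $1/8$. Let $S=1$ if $M$ is silent and $S=0$ otherwise. Under $P^*$, we have $S=1$ with probability $3/8$. Relay $V$ is silent with probability $1/3$ given $S=1$ and with probability $2/5$ given $S=0$. Put
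\[
\theta:=H(S)=H_b(3/8),\qquad \lambda:=H(X_V|S)=(5F+1)/8 .
\]
Then $H(P^*)=\theta+5/8+\lambda$, and the table gives
\begin{equation}
r_0+L=8\theta,\qquad r_1+3L=5,\qquad r_2+2L=8\lambda.\label{bal}
\end{equation}

\subsection{Construction for Proposition \ref{p2}}
Start with four sources $a,b,z_1,z_2$. For $0\le j\le k$ add a relay $c_j$ that taps $\{a,b\}$, with demands $(a;b,c_j)$ and $(b;a,c_j)$. Colors and their indices are taken in $\mathbb F_3$.

\textit{Splitters:} A \emph{splitter} $g$ on $t\in\{a,b\}$ with \emph{seed} $z\in\{z_1,z_2\}$ consists of three relays $u_0,u_1,u_2$. Each of them hears $t$ and taps $z$. Its demands are
\begin{equation}
(t;\,u_0,u_1,u_2,z)\quad\text{and}\quad (z;\,u_i,t),\ i\in\mathbb F_3.\label{split}
\end{equation}
The intention is that exactly one $u_i$ is silent in each slot $x$. Its index $i$ is the color $\kappa^g_x$ of that slot.

\textit{Links:} Let $g=(u_i)$ on $a$ and $g'=(u_i')$ on $b$ have the same seed $z$. A \emph{$j$-link} between them adds, for each $i$, a new source $U$, a relay $Q$ that taps $\{U,u_i\}$, and the demands
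\begin{equation}
(U;\,Q,u_i',c_j,z),\qquad (a;\,Q,U,u_{i+1},u_{i+2},z).\label{link}
\end{equation}
The intention is $\kappa^{g'}=\pi_j\kappa^g$ for a permutation $\pi_j$ of the slots.

To \emph{transport} a splitter $g$ on $a$ by generator $j\ge1$, add splitters $g'$ on $b$ and $g''$ on $a$ with the seed of $g$. Join $g$ and $g'$ by a $j$-link, and $g''$ and $g'$ by a $0$-link. The result is $g''$, and the intention is $\kappa^{g''}=\varphi_j\kappa^g$ with $\varphi_j=\pi_0^{-1}\pi_j$. For the inverse generator, exchange the two link types. Transporting $g$ by the letters of a word $w$, from right to left, yields a splitter $wg$.

\textit{Rules:} Place on $a$ the splitters $g$ and $g_w$, $w\in\mathcal K$, with seed $z_1$, and a splitter $h$ with seed $z_2$. For each $w\in\mathcal K$ build $wg$, $wg_w$ and $wh$. Put
\[
\chi_w=\kappa^{g_w}-\kappa^{g},\qquad \chi'_w=\kappa^{wg_w}-\kappa^{wg}.
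\]
Slot $x$ \emph{claims} $w$ if $\chi_w(x)=\chi'_w(x)$. There are two rules.
\begin{itemize}
\item[(R1)] The set of words claimed by $x$ belongs to $\mathcal A$.
\item[(R2)] If $x$ claims $w$, then $\kappa^h_x=\kappa^{wh}_x$.
\end{itemize}
Consider each assignment of one color to each of the splitters $g,h,g_w,wg,wg_w,wh$ $(w\in\mathcal K)$ that violates a rule. Let $T$ contain $z_1$, $z_2$ and, from each of these splitters, the two relays whose index differs from the assigned color. Add the \emph{covering demand} $(a;T)$. This completes the task.

\section{Coding Strategies}\label{ach}
We identify $\{0,1,\N\}$ with $\mathbb F_3$ so that silence is the zero element. Transmission takes place in a fixed number of blocks of length $n$, and $n\to\infty$. A relay is \emph{attentive} in a block if it is silent in at least $n/8$ of the odd slots. A relay that sends a uniform word is attentive with probability tending to one. Unless stated otherwise, a relay is silent until its first data arrive.

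\begin{lemma}\label{tap}
A tap from $T$ to $v$ can be operated so that $v$ learns the words of $T$ from block $\ell$ by the end of block $\ell+2$, provided that $v$ is attentive in block $\ell+2$.
\end{lemma}
\begin{IEEEproof}
Relays $u^1$ and $u^3$ listen in odd slots, relay $u^2$ listens in even slots, and each repeats in the next slot what it has heard. The other $m=8|T|+4$ relays listen in even slots and so learn all words of $T$. In the odd slots of block $\ell+2$ they jointly send a codeword of length $n/2$ over an alphabet of size $3^m$. Choose the code greedily so that two codewords agree in fewer than $n/8$ positions. Each choice excludes at most $2^{n/2}3^{3mn/8}$ words. Hence there are at least $3^{mn/8}2^{-n/2}\ge3^{|T|n}$ codewords, and any $n/8$ positions identify the codeword.
\end{IEEEproof}

\subsection{Direct Part of Proposition \ref{p2}}
Take a finite action in which all points are accepted. Let $n$ be a multiple of $240$ and of its size, and act on the $n$ slots by disjoint copies of it. Put $\pi_0=\mathrm{id}$ and $\pi_j=\varphi_j$. Every cycle is $3$-colorable, so there are words $\chi_w\in\mathbb F_3^n$ such that $\chi_w(x)=\chi_w(\varphi_w^{-1}x)$ exactly when $\varphi_w$ fixes $x$.

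\textit{Colorings:} In block $\ell$, let $\kappa^g$ and $\kappa^h$ be the words of $z_1$ and $z_2$ from block $\ell-3$. Put $\kappa^{g_w}=\kappa^g+\chi_w$, and define all other colorings by $\kappa^{g'}=\pi_j\kappa^g$ along the $j$-links. Each slot then claims exactly the words that fix it, so both rules hold. Each coloring is uniform. With probability tending to one, all color classes therefore have size within $n/20$ of $n/3$ and contain at least $n/8$ odd slots. In the first three blocks, use fixed seed words with this property.

\textit{Encoding:} Relay $u_i$ of a splitter with coloring $\kappa$ sends $\pm(\kappa_x-i)$ in slot $x$. It is thus silent exactly where $\kappa_x=i$. The signs in the other slots encode the symbols of $t$ that it heard in the previous block. They suffice because $\frac23-\frac1{20}>(\frac13+\frac1{20})L$. With a delay of three blocks, relay $c_j$ sends $b-\pi_ja$, and the relay $Q$ of a link sends $U+u_i$. These words are uniform. Hence Lemma~\ref{tap} applies to all taps.

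\textit{Decoding:} The demands involving only $a$, $b$ and $c_j$ are clearly met. From $u_i$ and the seed one obtains the signs, and hence $t$ on the slots of color $i$. This meets the first demand in (\ref{split}). It also meets the covering demands, since no slot violates a rule. From $u_i$ and $t$ one obtains the colorings block by block, because the signs are determined by the previous block. This meets the remaining demands in (\ref{split}).

In a $j$-link, $u_i'$ and $z$ reveal $b$ on the slots of color $i$ in $\kappa^{g'}$. With $c_j$ this gives $a$ on the slots of color $i$ in $\kappa^g$. This determines $u_i$ and then $U=Q-u_i$. Finally, $Q-U=u_i$ reduces the second demand in (\ref{link}) to the first one in (\ref{split}). The task is solvable.

\subsection{Direct Part of Proposition \ref{p1}}
Let the task be solvable. If $Q_j$ sends the uniform word $s+U_j$, with a suitable delay, then the demands (\ref{chain}) are met as well. The sources of the task send uncoded messages at rate $L$. Fix $\varepsilon>0$, and let all sources of the testers use rate $(1-2\varepsilon)L$.

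\textit{Codebook construction:} For each feeder and each block, draw a new codebook with independent uniform symbols. It maps the messages of the $p$ sources to $q$ words of length $n$, which the feeder relays send. Split the messages of $G_i$ into shares. A drain receives $1-\varepsilon$ times its spare rate, divided equally among its drain relays. The cells together receive rate $(1-\varepsilon)r_i$.

The following compositions are imposed separately on the odd and on the even slots. A drain relay is silent in a fraction $p/q$ of the slots. Relay $M$ is silent in a fraction $3/8$. Relay $V$ is silent in $1/3$ of the slots in which $M$ is silent and in $2/5$ of the others. All these relays are attentive. Until data arrive they use fixed words of these compositions.

\textit{Encoding:} A drain relay has $2^{n\eta(p/q)-O(\log n)}$ words. They carry the $np/q$ feeder symbols heard in the previous block and its share of $G_i$.

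The eight relays $M$ together have $2^{8n\theta-O(\log n)}$ schedules. By (\ref{bal}), these carry one word of $s$ and the cells' share of $G_0$. Each $V$ recovers the word of $s$ from $T$ and also taps $G_0$. After a fixed delay, both relays of a cell therefore know the schedule of $M$.

The $5n/8$ binary symbols of $M$ carry the $3n/8$ feeder symbols that it heard in the previous block, and one eighth of the cells' share of $G_1$. Given the schedule of $M$, relay $V$ has $2^{n\lambda-O(\log n)}$ words. They carry the $n/4$ feeder symbols that only $V$ heard in the previous block, and one eighth of the cells' share of $G_2$. Both fit by (\ref{bal}).

\textit{Decoding:} The sink inverts these maps. It obtains the words of $s$, all shares, and exactly $pn$ symbols of each codeword of a $(p,q)$-feeder, together with their positions. The positions do not depend on the codebook of that block. A wrong codeword therefore agrees on all of them with probability at most $3^{-2\varepsilon pn}$ in total.

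A bounded number of extra blocks, filled with random dummy messages, empties the network. Some choice of the codebooks and dummy messages has vanishing error probability. Letting the number of blocks grow and $\varepsilon\to0$ gives $C_\Sigma=KL$.

\section{Appendix}
In both converse proofs the source words have joint entropy $nL-o(n)$ per source. We use the following facts.

\begin{itemize}
\item[(F1)] Functions of two disjoint sets of sources have mutual information $\approx0$. This remains true after conditioning on further functions of the first set and of the second set.
\item[(F2)] If two random words differ in $o(n)$ positions on average, the entropy of one given the other is $\approx0$ by Fano's inequality.
\item[(F3)] Suppose that everything some relays can hear is determined by a variable $\Xi$, except for the outputs of certain nodes. Given $\Xi$, the entropy of the relays' observations is at most $L$ times the expected number of symbols of those nodes that at least one relay hears. This is the chain rule, since the silent relays in a slot are determined by $\Xi$ and the earlier observations.
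\item[(F4)] Let $U$ be a source and $Q$ a single node. If $I(U;T)\approx0$ and $H(U|Q,T)\approx0$, then $H(Q|U,T)=H(Q|T)+H(U|Q,T)-H(U|T)\approx0$.
\end{itemize}

\subsection{Converse Part of Proposition \ref{p1}}
Let $C=KL$, and take zero-error codes with rates tending to $KL$. The source words then have joint entropy $\approx nKL$ and are determined by the sink's observation.

Fix a tester for $(s;T)$. Let $\bar G_i$ be $G_i$ together with the feeder sources of its drains. Let $D_i$ be the outputs of these drains, which are a function of $\bar G_i$, and put $D=(D_0,D_1,D_2)$. Order the $8n$ pairs (slot, cell) by slot and then by cell, and index them by $\tau$. We write $M$, $V$ and $S$ for the sequences over all $\tau$.

\textit{Step 1: All outputs are saturated.} Fix a $(p,q)$-feeder and condition on all sources outside it. The sink's observation is then a function of what the listeners of this feeder observe. By (F3), at least $pn-o(n)$ feeder symbols are heard on average. So the relays of a drain are silent in a fraction at least $p/q-o(1)$ of the slots. Since $\eta$ is concave and decreases on $[1/3,1]$,
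\begin{equation}
H(D_i)\lesssim n(|\bar G_i|L-r_i).\label{dr}
\end{equation}
Let $\bar P$ be the pmf of $(M_\tau,V_\tau)$ averaged over $\tau$. By the same argument, $\bar P$ gives probability at least $5/8-o(1)$ to the pairs that contain $\N$. The function $-\log P^*$ equals $3$ on these pairs and $\log(32/3)>3$ on the others. Hence
\begin{equation}
H(M,V)\le 8nH(\bar P)\lesssim 8n\big(H(P^*)-D_{\rm KL}(\bar P\|P^*)\big).\label{ce}
\end{equation}
By (\ref{bal}), $8H(P^*)=r_0+r_1+r_2+6L$. Without the divergence term, the bounds (\ref{dr}) and (\ref{ce}) thus add up to $nL$ for each source in $\bar G_0\cup\bar G_1\cup\bar G_2\cup A\cup\{s\}$. Over all testers they add up to $nKL$, which is the entropy at the sink up to $o(n)$. All bounds are therefore tight, and
\begin{equation}
\begin{gathered}
\bar P\to P^*,\qquad H(\bar G_i|D_i)\approx nr_i,\\
H(M,V|D)\approx 8nH(P^*).
\end{gathered}\label{sat}
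\end{equation}

\textit{Step 2: $V$ is independent of the observations of $M$, given the schedule.} Let $O_\tau$, $B_\tau$ and $E_\tau$ equal the feeder symbol if, respectively, $M$ is silent, both relays are silent, or only $V$ is silent. Otherwise they are blank. Let $\Xi$ consist of $D_2$ and all sources outside $A\cup\bar G_2$. Given $\Xi$, the sequence $O$ determines $M$. Hence $(O,V)$ determines the sink's observation, and
\[
H(O,V|\Xi)\ge H(A,\bar G_2|\Xi)\gtrsim 5nL+nr_2=3nL+8n\lambda.
\]
On the other hand, $H(O|\Xi)\lesssim3nL$ by (F3), and $H(V|O,\Xi)\le H(V|S)\lesssim8n\lambda$ by (\ref{sat}). Thus
\begin{equation}
H(O|\Xi)\approx3nL,\quad H(V|O,\Xi)\approx H(V|S)\approx 8n\lambda.\label{corner}
\end{equation}
Put $\Pi_\tau=(S,\Xi,O_{<\tau},V_{<\tau})$. For a uniform random index $\tau$, we have $H(V_\tau|S_\tau)\to\lambda$, and (\ref{corner}) gives
\begin{equation}
I(V_\tau;\,\tau,\Pi_\tau,O_\tau\,|\,S_\tau)\to0.\label{ind}
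\end{equation}

\textit{Step 3: $V$ can predict the schedule.} Put $\Gamma=(T,\bar G_0,D)$, which is a function of $\Xi$, and $J_\tau=(S_\tau,V_\tau,B_\tau)$. We use a balance argument in the spirit of \cite{hw89}. The symbol $V_\tau$ is a function of $(\Gamma,J_{<\tau},\bar G_2,E_{<\tau})$. Hence $\Psi_\tau:=H(\bar G_2,E_{<\tau}|\Gamma,J_{<\tau})$ satisfies
\[
\Psi_{\tau+1}\le\Psi_\tau-H(V_\tau|\Gamma,J_{<\tau})+L\Pr[S_\tau=0,V_\tau=\N].
\]
Summing and using (\ref{sat}), we obtain
\[
\textstyle\sum_\tau H(V_\tau|\Gamma,J_{<\tau})\lesssim nr_2+2nL=8n\lambda.
\]
For a random index $\tau$, put $\Theta=(\tau,\Gamma,J_{<\tau})$. This is a function of $(\tau,\Pi_\tau)$. By (\ref{ind}), $I(V_\tau;\Theta|S_\tau)\to0$ and $H(V_\tau|S_\tau,\Theta)\to\lambda$. The last display then gives $I(V_\tau;S_\tau|\Theta)\to0$.

By Pinsker's inequality, $\Pr[V_\tau=\N|\Theta]$ and $\Pr[V_\tau=\N|S_\tau]$ differ by $o(1)$ in mean. The second quantity tends to $1/3$ or $2/5$, depending on $S_\tau$. So $\Theta$ predicts $S_\tau$ with vanishing error probability, and $\sum_\tau H(S_\tau|\Gamma,J_{<\tau})\approx0$. Both relays are silent in a fraction $1/8+o(1)$ of the pairs $\tau$. The chain rule therefore yields
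\begin{equation}
H(J|\Gamma)\lesssim 8n\lambda+nL.\label{up}
\end{equation}

\textit{Step 4: The shared feeder does not help.} Since $(V_{<\tau},B_{<\tau},S,\Gamma)$ is a function of $\Pi_\tau$,
\[
H(J|\Gamma)\ge H(S|\Gamma)+\sum_\tau\big(H(V_\tau|\Pi_\tau)+H(B_\tau|V_\tau,\Pi_\tau)\big).
\]
The terms $H(V_\tau|\Pi_\tau)$ sum to at least $H(V|O,\Xi)\approx8n\lambda$.

For the other terms, take $\tau$ random and redraw $V_\tau$ from $P^*(\cdot|S_\tau)$. By (\ref{ind}), this changes the law of $(\tau,\Pi_\tau,O_\tau,V_\tau)$ by $o(1)$ in total variation. The conditional entropy of a variable with a fixed alphabet is uniformly continuous in total variation, whatever the alphabet of the condition. After the redrawing, a nonblank $O_\tau$ is revealed in $B_\tau$ independently with probability $1/3$. Therefore
\[
\sum_\tau H(B_\tau|V_\tau,\Pi_\tau)\approx\frac13\sum_\tau H(O_\tau|\Pi_\tau)\ge\frac13H(O|S,\Xi,V).
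\]
By (\ref{corner}), $I(O;V|S,\Xi)\approx0$. As $O$ determines $S$, we get $H(O|S,\Xi,V)\approx 3nL-H(S|\Xi)\ge3nL-H(S|\Gamma)$. Altogether,
\[
H(J|\Gamma)\gtrsim 8n\lambda+nL+\tfrac23H(S|\Gamma).
\]
Comparison with (\ref{up}) gives $H(S|\Gamma)\approx0$.

\textit{Step 5: The demand is met.} The schedule $S$ is a function of $(s,\bar G_0,\bar G_1,A)$, while $s$ and $T$ are functions of the sources of the task. By (F1),
\[
H(S|s,\bar G_0,D)\le H(S|\Gamma)+I(\bar G_1,A;T|s,\bar G_0,D)\approx0.
\]
By (\ref{sat}), $H(S|D)\ge H(M,V|D)-H(M,V|S)\gtrsim8n\theta$. Also $H(s,\bar G_0|D)\lesssim nL+nr_0=8n\theta$. These three relations imply $H(s,\bar G_0|S,D)\approx0$. With Step 4 we get $H(s|\Gamma)\approx0$, and (F1) gives $H(s|T)\approx0$.

\textit{Step 6: The original demands.} We have shown that all demands (\ref{chain}) hold weakly. The pair $(Q_m,U_m)$ is a function of $(Q_j,U_j,\dots,U_m)$, and $Q_j$ is a function of $(s,U_1,\dots,U_j)$. Hence $H(s|Q_j,U_j)\approx0$ by (F1). By (F4), $H(Q_j|U_j,T_j)\approx0$. Thus $H(s|U_j,T_j)\approx0$, and (F1) gives $H(s|T_j)\approx0$. The original task is weakly solvable. \hfill$\blacksquare$

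\subsection{A Rigidity Lemma}
Let $\mu$ be the law of a random subset of $[n]=\{1,\dots,n\}$ that contains each element independently with probability $1/3$. We need two known results.

\textit{Marton's inequality} \cite{mar86}: a random set $S$ can be coupled with $\tilde S\sim\mu$ so that $\E|S\sd\tilde S|\le\sqrt{nD_{\rm KL}(P_S\|\mu)}$. Applied conditionally on a variable $\omega$, it shows the following. If $D_{\rm KL}(P_S\|\mu)\approx0$ and $I(S;\omega)\approx0$, then $\E|S\sd\tilde S|\approx0$ for some $\tilde S\sim\mu$ that is independent of $\omega$.

\textit{The Friedgut--Kalai--Naor theorem} \cite{fkn02}, in its version for biased measures \cite{jow15}: if a Boolean function has Fourier weight at most $\delta$ above level one with respect to $\mu$, then it agrees with a function of at most one coordinate except on a set of measure $\delta'$. Here $\delta'\to0$ as $\delta\to0$, uniformly in $n$.

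Let $\omega=(a,b)$ be a random pair of ternary words of length $n$. Let $c$ be a function of $\omega$ with $H(a|c)\approx H(b|c)\approx nL$. Call a random pair $(S,S')$ of subsets of $[n]$ \emph{matched} if
\begin{gather*}
D_{\rm KL}(P_S\|\mu)\approx D_{\rm KL}(P_{S'}\|\mu)\approx0,\qquad I(S,S';\omega)\approx0,\\
H(a_S|b_{S'},c,S,S')\approx0.
\end{gather*}

\begin{lemma}\label{rig}
For any fixed number of matched pairs there is a permutation $\pi$ of $[n]$, depending only on $\omega$, such that $\E|S'\sd\pi(S)|\approx0$ for each of the pairs.
\end{lemma}

\begin{IEEEproof}
Suppose that $I(\Lambda;\omega)\approx0$ and that the set $R$ is a function of $\Lambda$. Then $H(a|c,\Lambda)\approx nL$. The symbols outside $R$ contribute at most $L(n-\E|R|)$, and the same applies to $b$. Hence
\begin{equation}
H(a_R|c,\Lambda)\approx L\,\E|R|\approx H(b_R|c,\Lambda).\label{vol}
\end{equation}
For a matched pair, $\E|S|\approx\E|S'|\approx n/3$. Taking $\Lambda=(S,S')$ in (\ref{vol}) shows that also $H(b_{S'}|a_S,c,S,S')\approx0$.

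Attach to each matched pair a set $\tilde S$ from Marton's inequality, conditionally independent of $S'$ given $(\omega,S)$. By (F2),
\[
I(S,S';\omega|\tilde S)\le H(S|\tilde S)+I(S';\omega|S)\approx0.
\]
Now select two of the pairs, possibly the same one twice. Draw $(\tilde S_1,\tilde S_2)$ independently of $\omega$ from \emph{any} joint law with marginals $\mu$. Then draw $(S_l,S_l')$, for $l=1,2$, independently from their conditional laws given $(\omega,\tilde S_l)$. Each triple $(\omega,S_l,S_l')$ keeps its original law. The tuple $\Lambda$ of all six sets satisfies
\[
\textstyle I(\Lambda;\omega)\le\sum_l I(S_l,S_l';\omega|\tilde S_l)\approx0.
\]
Given $(c,\Lambda)$, the words $a_{S_1\cup S_2}$ and $b_{S_1'\cup S_2'}$ determine each other up to entropy $o(n)$. By (\ref{vol}), $\E|S_1\cup S_2|\approx\E|S_1'\cup S_2'|$. Consequently
\begin{equation}
\E|S_1'\cap S_2'|\approx\E|\tilde S_1\cap\tilde S_2|.\label{iso}
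\end{equation}

For the first pair, define $f_{\omega,y}(\tilde S)=\Pr[y\in S'|\omega,\tilde S]$. Let $W_m$ be the Fourier weight of this function at level $m$, averaged over $\omega$ and a uniform $y\in[n]$. Apply (\ref{iso}) to two copies of the first pair, where $\tilde S_2$ copies each coordinate of $\tilde S_1$ with probability $\rho$ and resamples it otherwise. This gives
\[
\textstyle\sum_m\rho^mW_m=\frac19+\frac29\rho+o(1),\qquad\rho\in\{0,\frac12,1\}.
\]
It follows that $W_0\to1/9$, $\sum_mW_m\to1/3$ and $\sum_{m\ge2}W_m\to0$.

The mean of $f_{\omega,y}$ has average $1/3+o(1)$, and its square has average $W_0$. So the mean concentrates at $1/3$. Moreover, the average of $f-f^2$ tends to zero. For all $(\omega,y)$ outside a set of probability $o(1)$, rounding $f_{\omega,y}$ therefore changes it by $o(1)$ in $L^2$ and yields a Boolean function with mean $1/3+o(1)$ and weight $o(1)$ above level one. By the Friedgut--Kalai--Naor theorem, this function is close to a function of one coordinate $\iota_\omega(y)$. Because of its mean, it is close to the indicator of $\iota_\omega(y)\in\tilde S$. Define $\iota_\omega(y)$ arbitrarily in the exceptional cases. Then $\E|S'\sd\iota_\omega^{-1}(\tilde S)|\approx0$, and (F2) gives
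\[
nH_b(1/3)\approx H(S'|\omega)\lesssim H_b(1/3)\,\E|\iota_\omega([n])|.
\]
Thus $\iota_\omega$ becomes a bijection $\pi^{-1}$ after $o(n)$ changes on average, and $\E|S'\sd\pi(\tilde S)|\approx0$. This proves the claim for the first pair.

For any other pair, apply (\ref{iso}) to it and the first pair with $\tilde S_2=\tilde S_1$. Then $\E|S_1'\sd S_2'|\approx0$. Hence $S_2'$, $\pi(\tilde S_2)$ and $\pi(S_2)$ differ in $o(n)$ elements on average.
\end{IEEEproof}

\subsection{Converse Part of Proposition \ref{p2}}
Fix a weak solution and put $\omega=(a,b)$. The demands $(a;b,c_j)$ and $(b;a,c_j)$, together with $H(c_j)\le nL$, give $H(a|c_j)\approx H(b|c_j)\approx nL$. Below, ``almost all slots'' means all but $o(n)$ in expectation.

\textit{Step 1: Splitters.} Let $S_i$ be the set of silent slots of $u_i$, and put $O_i=(S_i,t_{S_i})$. The demand $(z;u_i,t)$ gives $H(u_i)\gtrsim H(z|t)\approx nL$. So the divergence of $u_i$ from the uniform word is $o(n)$. It follows that $D_{\rm KL}(P_{S_i}\|\mu)\approx0$ and $\E|S_i|\approx n/3$.

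The word $u_i$ is a function of $(O_i,z)$. The first demand in (\ref{split}) and (F3) yield
\[
nL\lesssim H(u_0,u_1,u_2|z)\le\sum_iH(u_i|z)\le\sum_iH(O_i|z)\lesssim nL.
\]
Therefore
\begin{equation}
H(O_i|u_i,z)\approx0,\qquad I(u_i;u_{i+1},u_{i+2}|z)\approx0.\label{sp}
\end{equation}
By (F3), also $\E|S_0\cup S_1\cup S_2|\approx n$. Almost all slots thus lie in exactly one $S_i$. Give these slots the color $i$ and the remaining ones the color $0$. By (F2), $H(S_i|S_{i+1},S_{i+2})\approx0$. With (\ref{sp}) this gives
\begin{equation}
H(S_i|z)\approx0.\label{seed}
\end{equation}

\textit{Step 2: Links.} Consider a $j$-link and a color $i$, and put $T=(u_i',c_j,z)$. The first demand in (\ref{link}) and (F4) give $H(Q|U,T)\approx0$. Since $u_i$ is a function of $(a,z)$, the second demand gives $H(u_i|Q,U,u_{i+1},u_{i+2},z)\approx0$. Now $Q$ is a function of $(u_i,U)$, and $I(u_i,U;u_{i+1},u_{i+2}|z)\approx0$ by (\ref{sp}) and (F1). Hence $H(u_i|Q,U,z)\approx0$. It follows that $H(u_i|U,T)\approx0$, and (F1) gives $H(u_i|T)\approx0$.

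Let $S$ and $S'$ be the silent sets of $u_i$ and $u_i'$. The word $u_i'$ is a function of $(S',b_{S'},z)$. By (\ref{sp}), we obtain
\[
H(a_S|b_{S'},c_j,S,S',z)\approx0.
\]
By (\ref{seed}) and (F1), $I(z,S,S';\omega)\approx0$. So $z$ may be dropped from the condition, and $(S,S')$ is matched with respect to $c_j$.

Apply Lemma~\ref{rig} to all colors of all $j$-links. It yields permutations $\pi_0,\dots,\pi_k$, depending only on $\omega$, such that each $j$-link satisfies $\kappa^{g'}=\pi_j\kappa^g$ in almost all slots. Put $\varphi_j=\pi_0^{-1}\pi_j$. Then, in almost all slots,
\begin{equation}
\chi_w'=\varphi_w\chi_w,\qquad\kappa^{wh}=\varphi_w\kappa^h\qquad(w\in\mathcal K).\label{tr}
\end{equation}

\textit{Step 3: Rules.} By (F3), a covering demand forces the silent sets of its relays to cover almost all slots. The color assignment that belongs to this demand therefore occurs in only $o(n)$ slots on average. Hence (R1) and (R2) hold in almost all slots.

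Fix $w\in\mathcal K$. By (\ref{tr}), all but $o(n)$ of the slots fixed by $\varphi_w$ claim $w$, in expectation. To bound the false claims, let
\[
Z=\{x:\ \varphi_w(x)\ne x,\ \chi_w(x)=\chi_w(\varphi_w^{-1}x)\}.
\]
This set is a function of $(\omega,z_1)$. Let $S$ be the silent set of relay $u_0$ of $h$. By (\ref{seed}) and (F1), $I(S;\omega,z_1)\approx0$. Marton's inequality gives a set $\tilde S\sim\mu$, independent of $(\omega,z_1)$, with $\E|S\sd\tilde S|\approx0$.

For each $x\in Z$, exactly one of $x$ and $\varphi_w^{-1}x$ lies in $\tilde S$ with conditional probability $4/9$. By (R2) and (\ref{tr}), the expected number of $x\in Z$ for which this happens is $o(n)$. Thus $\E|Z|\approx0$.

Almost all slots therefore claim exactly the words of $\mathcal K$ that fix them, and by (R1) they are accepted. For each $n$, choose a value of $\omega$ for which the number of rejected slots is at most its expectation. The permutations $\varphi_1,\dots,\varphi_k$ of $[n]$ then form finite actions whose fraction of accepted points tends to one. \hfill$\blacksquare$

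\end{document}
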